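# Estimating the Log-Loss of Count-Based Models Without Held-Out Data or Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the test loss of a model from the i.i.d. sample of size $m$ on which it was trained. We assume that the loss lies in $[0,1]$, and that its value at each test point is a known function of a $b$-bit additive summary of the sample, such as a list of counts. The function is arbitrary, and every test point may use a different summary. We construct an estimator with mean squared error $O\big((b+\ln m)^{15}/m\big)$, for every distribution and every $m\ge2$. The model is trained on the whole sample and is not modified. The bound needs no stability and does not depend on the size of the domain.

It follows that the log-loss of an $n$-gram model of fixed order can be estimated with root mean squared error $\tilde O(L_{max}/\sqrt m)$, provided that each prediction uses only the counts of the suffixes of its context, with and without the predicted word. Here $L_{max}$ bounds the loss. We also show that cross-validation can have constant error when $b=O(\ln m)$, and that a polynomial dependence on $b$ is unavoidable.

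**Keywords:** logarithmic loss, leave-one-out estimation, Good-Turing estimators, error estimation, Bohr sets

## 1. Introduction and Overview

A language model is judged by its loss on text that it has not seen. This loss is usually measured on data withheld from training. One would prefer to train on everything and still know how good the result is.

Two estimates are available, and a small example shows that both can mislead. Suppose that a model trusts a context only after seeing it 100 times, and otherwise uses a shorter one. The training loss never encounters an unseen word, so it misses the cost of such words. The leave-one-out estimate accounts for that cost. However, for a context that occurs exactly 100 times, every leave-one-out test is run with a count of 99. None of them tests the prediction that the trained model makes.

The model in this example memorizes much of the sample, and it is sensitive to single observations. On the other hand, each of its predictions reads only a few counts. We prove that this property suffices for estimating the loss at the rate of an independent test set, up to logarithmic factors.

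### 1.1 Good-Turing Estimators

The simplest instance is the total probability $M_k$ of the words that occur exactly $k$ times. Its leave-one-out estimate is the Good-Turing estimator (Good, 1953; McAllester and Schapire, 2000). Drukh and Mansour (2005) use it for small $k$ and the empirical frequencies for large $k$, and obtain error $\tilde O(m^{-2/5})$ for every $k$. Acharya et al. (2013) improve on such switching by combining neighboring frequencies linearly. Feldman et al. (2026a) and Yi (2026) study variants in which words have neighborhoods.

Our estimator can be viewed as a general form of the combined estimator. It decides how to treat the omitted observation separately for each Fourier component of the loss, and it learns this decision from the sample.

### 1.2 Loss Estimation

Drukh and Mansour (2005) also show that leave-one-out estimates the log-loss of a unigram model to within $\tilde O(L_{max}/\sqrt m)$, with high probability. Their learner must be stable, and must nearly follow the empirical frequencies at large counts. Stability is the usual hypothesis for leave-one-out (Rogers and Wagner, 1978; Kearns and Ron, 1999), and weaker stability gives slower rates. For kernel rules, the mean squared error bound of Devroye and Wagner (1979) has order $m^{-1/2}$. Even the majority rule makes leave-one-out this inaccurate (Nachum et al., 2025). The other classical hypothesis is a short description of the entire model, which makes the training loss accurate (Blumer et al., 1987).

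Some hypothesis is needed, since the loss of certain learners cannot be estimated at all (Gastpar et al., 2024). Closest to our work, Feldman et al. (2026a) combine the two classical estimators for a predictor that memorizes exceptions to a base classifier. They require the base classifier to have small VC dimension, or small mutual information with the sample. Feldman et al. (2026b) treat arbitrary learners on finite domains, with bounds that grow polynomially with the domain size.

Our main result, Theorem 7, restricts only the information used at a single test point, and requires that information to be additive over the sample. The summaries of different test points may overlap in any way.

The result has three limitations. It bounds the mean squared error, and gives no exponential tail. Its constants and its exponent 15 are not optimized, so it establishes a rate and not a practical bound. Finally, statistics that are not additive, such as the number of distinct successors of a context, are covered only through the counts that determine them. For a large vocabulary there are too many such counts, so we obtain nothing for Katz or Kneser-Ney smoothing.

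### 1.3 Model and Notation

The sample $S=(X_1,\dots,X_m)$, $m\ge 2$, is drawn i.i.d. from an unknown distribution $P$ on a measurable space $\mathcal X$. All maps are jointly measurable.

**Definition 1** *A $b$-bit additive rule consists of an abelian group $G_0$ of order at most $2^b$ and, for each $x\in\mathcal X$, maps $\phi^0_x:\mathcal X\to G_0$ and $F_x:G_0\to[0,1]$. The summary of $S$ at $x$, and the loss of the rule, are*
$$c_x(S)=\sum_{i=1}^m\phi^0_x(X_i),\qquad L=\int F_x(c_x(S))\,dP(x).$$

For example, $k$ counts form an element of $\mathbb Z_{m+1}^k$. The loss $L$ is a random variable. We estimate its realized value, and not merely its expectation.

The constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\ln m$.

For a finite abelian group $G$, let $\hat G$ be its group of characters. Every function on $G$ has an expansion $f=\sum_\gamma\hat f(\gamma)\gamma$. If $|f|\le1$, then $\sum_\gamma|\hat f(\gamma)|\le\sqrt{|G|}$. A *multiplier* is a function $M$ on $\hat G$. Its *kernel* $\kappa$ is defined by $M(\gamma)=\sum_a\kappa(a)\gamma(a)$, and it acts by
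$$(Mf)(c)=\sum_\gamma M(\gamma)\hat f(\gamma)\gamma(c)=\sum_a\kappa(a)f(c+a).$$

### 1.4 Paper Organization

Section 2 collects standard tools. Section 3 defines the estimator and bounds its error. Section 4 gives applications, and Section 5 gives lower bounds. Appendix A contains the proofs omitted from Section 2.

## 2. Basic Inequalities

We first state a form of the bound of Hoeffding (1963).

**Lemma 2** *Let $\hat p$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $p$. Then $\Pr(|\sqrt{\hat p}-\sqrt p|>\eta)\le2e^{-n\eta^2}$.*

The next lemma gives the generating functional of a Poisson process and the Mecke formula (Last and Penrose, 2017). We write $T-X$ and $T+x$ for deleting and adding one point.

**Lemma 3** *Let $T$ consist of a Poisson$(t)$ number of i.i.d. points from $P$. For bounded functions $u$ and $g$,*
$$E\prod_{X\in T}u(X)=\exp\Big(t\int(u-1)\,dP\Big),\qquad E\sum_{X\in T}g(X,T-X)=t\int E\,g(x,T)\,dP(x).$$

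The following fact on dissociated sets is standard in additive combinatorics (Chang, 2002; Tao and Vu, 2006).

**Lemma 4** *Every subset $\Theta$ of an abelian group of order at most $2^d$ contains a set $\Lambda$ of size at most $d$, such that each element of $\Theta$ is a combination of elements of $\Lambda$ with coefficients in $\{-1,0,1\}$.*

We call $\Lambda$ a *basis* of $\Theta$. Next, let $\nabla_av(c)=v(c+a)-v(c)$. The following lemma is a form of Bernstein's inequality (Boas, 1954).

**Lemma 5** *Let $v$ be a linear combination of characters $\gamma$ satisfying $|\gamma(a)-1|\le\varepsilon\le\frac18$. Then $\|\nabla_av\|_1\le2\varepsilon\|v\|_1$.*

The last lemma uses the random shifts of Miller et al. (2013).

**Lemma 6** *Let $A$ be a set of at most $D$ points in a pseudometric space, and let $\sigma>0$. There is a random partition of $A$ into parts of diameter at most $2\sigma\ln(2D)$ such that, for each point $p$ of the space, the expected number of parts within distance $\sigma$ of $p$ is at most $2e^2$.*

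## 3. Loss Estimation for Additive Rules

The following is the main result of the paper.

**Theorem 7** *For every $m\ge2$ and every $b$-bit additive rule there is an estimator $\hat L=\hat L(S)$ such that, for every $P$,*
$$E\big[(\hat L-L)^2\big]=O\left(\frac{(b+\ln m)^{15}}{m}\right).$$

The idea is as follows. A Fourier component of the loss at $x$ is a product $\prod_iu(X_i)$, where $u$ depends on $x$. When $X_i$ serves as the test point, its own factor is problematic. Leave-one-out sets this factor to 1, and the training loss sets it to $u(X_i)$. We take it from other test points whose functions are close to $u$. If there are no such test points, the component is nearly orthogonal to almost all others, and contributes little.

Section 3.1 defines the estimator. Lemma 13 controls the variance of the Fourier multipliers that it uses. Lemma 14 shows that the imputed factors are accurate. Lemma 15 combines the two to bound the interaction between a pair of test points.

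### 3.1 The Estimator

We append the number of observations to the summary. Let $G=G_0\times\mathbb Z_{m+1}$ and $\phi_x=(\phi_x^0,1)$. Put
$$d=b+\lceil\log_2(m+1)\rceil,\qquad D=2^d,$$
so that $|G|\le D$ and $m<D$. We assume that $d^{15}<m$, since otherwise $\hat L=0$ satisfies the theorem. In particular $d\ge16$. The parameters are
$$m_0=\Big\lfloor\frac m4\Big\rfloor,\qquad t=\frac{m_0}{40d},\qquad\varepsilon=\frac1{8d^2},\qquad\rho=1800d^5,\qquad r=10\rho d.$$

Call the first $m_0$ observations $Y_1,\dots,Y_{m_0}$, and let $\hat P$ be the empirical distribution of the next $m_0$. This division is internal to the estimator, and the rule itself uses all of $S$. For $\gamma\in\hat G$ let $u_{x,\gamma}=\gamma\circ\phi_x$, a function of modulus one on $\mathcal X$. Define
$$\|u\|^2=t\int|u|^2dP,\qquad\|u\|_*^2=t\int|u|^2d\hat P.$$

*Imputation.* Let $\mathcal V$ be the family of functions $u_{Y_j,\gamma}$, indexed by $(j,\gamma)$. For a function $u$, put
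$$\pi_v(u)=\frac{\exp(-\|u-v\|_*/r)}{\sum_{v'\in\mathcal V}\exp(-\|u-v'\|_*/r)},\qquad\tilde u=\sum_{v\in\mathcal V}\pi_v(u)\,v.$$

*Smoothing.* Let $\Lambda_x$ be a basis, chosen by a fixed rule, of
$$\Theta_x=\{\gamma:\|u_{x,\gamma}-1\|_*\le3\sqrt d+1\}.$$
Let $N=10^4d^6$. For $\gamma\in\Lambda_x$, draw independent integers $j_\gamma$ distributed as $Bin(2N,\frac12)-N$, conditioned on $|j_\gamma|\le300d^{7/2}$. Put $\xi_x=\prod_{\gamma\in\Lambda_x}\gamma^{j_\gamma}$. The *$x$-smoothing* of a multiplier $M$ is the multiplier $\gamma\mapsto E\,M(\gamma\xi_x)$, where the expectation is over $\xi_x$ only.

**Definition 8** *Let $h_x$ be the $x$-smoothing of $\gamma\mapsto\tilde u_{x,\gamma}(x)$, and let $\kappa_x$ be its kernel. Draw $K\sim\mathrm{Poisson}(t)$. If $K>m-2m_0$, put $\hat L=0$. Otherwise, let $T$ consist of the last $K$ observations, and let $\hat L$ be the point of $[0,1]$ nearest to*
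$$\frac1t\sum_{X\in T}\sum_{a\in G_0}\kappa_X(a,1)\,F_X\big(c_X(S-X)+a\big).\tag{1}$$

Thus $\hat L$ is a leave-one-out estimate in which the contribution of the omitted point is replaced by a weighted combination of group elements. Note that $|h_x|\le1$. Computing $\hat L$ takes a number of operations polynomial in $m$ and $2^b$. Averaging over $K$ removes the randomization without increasing the error.

For the analysis, generate the data as follows. Draw the first $2m_0$ observations, an i.i.d. sequence $U_1,\dots,U_{m-2m_0}$, and an independent Poisson sample $T$ as in Lemma 3. If $K=|T|\le m-2m_0$, complete the sample with $U_1,\dots,U_{m-2m_0-K}$ and $T$. We call the first $2m_0$ observations together with all the $U_i$ the *background*.

For $0\le j\le m-2m_0$, let $S^{(j)}$ consist of the first $2m_0$ observations and $U_1,\dots,U_{m-2m_0-j}$. Define
$$f_x(a,j)=F_x\big(c_x(S^{(j)})+a\big),$$
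and put $f_x(a,j)=0$ for the other $j\in\mathbb Z_{m+1}$. Let $g_x=h_xf_x$ be the result of applying the multiplier $h_x$, and let $C_x=\sum_{X\in T}\phi_x(X)$. The functions $f_x$ and $g_x$ depend only on the background.

**Lemma 9** *If $K\le m-2m_0$, then $L=\int f_x(C_x)\,dP(x)$, and (1) equals $\frac1t\sum_{X\in T}g_X(C_X-\phi_X(X))$.*

**Proof** The first claim follows from the definition of $f_x$. For the second, let $\chi$ be a character that is trivial on $G_0$, and let $\zeta=\chi(0,1)$. Then $u_{x,\gamma\chi}=\zeta u_{x,\gamma}$. Multiplication by $\zeta$ permutes $\mathcal V$ and preserves distances, so $h_x(\gamma\chi)=\zeta h_x(\gamma)$.

Comparing kernels gives $\kappa_x(a,j)(\zeta^j-\zeta)=0$ for every $(m+1)$-th root of unity $\zeta$. Hence $\kappa_x(a,j)=0$ unless $j=1$. Therefore $g_X(C_X-\phi_X(X))$ involves only values of $f_X$ with last coordinate $K$, and these are the values in (1). ■

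### 3.2 Regular Points

**Definition 10** *A pair $(x,x')$ is good if, for all $\gamma$ and $\gamma'$,*
$$\big|\,\|u_{x,\gamma}-u_{x',\gamma'}\|-\|u_{x,\gamma}-u_{x',\gamma'}\|_*\,\big|\le1.$$
*Let $\mathcal N_{x,\gamma}=\{y:\|u_{x,\gamma}-u_{y,\gamma'}\|_*\le r\text{ for some }\gamma'\}$. A point $x$ is regular if $(x,x)$ and all $(x,Y_j)$ are good, and every set $\mathcal N_{x,\gamma}$ with $P(\mathcal N_{x,\gamma})>1/t$ contains some $Y_j$.*

**Lemma 11** *A fixed pair fails to be good with probability at most $D^{-11}$. A fixed point fails to be regular with probability at most $D^{-9}$.*

**Proof** Apply Lemma 2 to $|u_{x,\gamma}-u_{x',\gamma'}|^2/4$, with $\eta=1/(2\sqrt t)$. A union bound over the characters gives $2D^2e^{-10d}\le D^{-11}$.

The $Y_j$ are independent of $\hat P$. Given $\hat P$, they all miss a set of probability more than $1/t$ with probability at most $e^{-40d}$. The second probability is thus at most $(m_0+1)D^{-11}+De^{-40d}\le D^{-9}$. ■

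From here until the last step of the proof, the background is fixed.

### 3.3 Local Multipliers

A bounded multiplier may increase the supremum of a function by a factor exponential in $d$. We show that smoothing prevents such an increase in mean square. Define
$$|a|_x=\sum_{\gamma\in\Lambda_x}|\gamma(a)-1|.$$
This function is symmetric and subadditive on $G$. By Lemma 4, $|\gamma(a)-1|\le|a|_x$ for every $\gamma\in\Theta_x$.

For a given $x$, a multiplier is *$\eta$-local* if its kernel vanishes outside the Bohr set $\{a:|a|_x\le\eta\}$. The product of an $\eta$-local and an $\eta'$-local multiplier is $(\eta+\eta')$-local.

**Lemma 12** *Let $x$ be regular. Then $\|u_{x,\xi_x}-1\|\le\rho$ for every value of $\xi_x$. If $|M|\le1$, the $x$-smoothing of $M$ is uniformly within $D^{-4}$ of an $\frac\varepsilon3$-local multiplier. Moreover,*
$$P\big\{x':|\phi_x(x')|_x>\tfrac\varepsilon3\big\}=O(d^7/t).$$

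**Proof** Each $\gamma\in\Lambda_x$ has $\|u_{x,\gamma}-1\|\le3\sqrt d+2\le6\sqrt d$. For numbers of modulus one, $|zz'-1|\le|z-1|+|z'-1|$. Hence $\|u_{x,\xi_x}-1\|\le d\cdot300d^{7/2}\cdot6\sqrt d=\rho$. Also $\int|\phi_x(x')|_x^2\,dP(x')\le36d^3/t$, and Markov's inequality gives the last claim.

Smoothing multiplies the kernel, whose entries have modulus at most 1, by $E\,\xi_x(a)$. Suppose that $|a|_x>\varepsilon/3$. Without the conditioning on the $j_\gamma$, this expectation would be
$$\prod_{\gamma\in\Lambda_x}\Big(1-\frac{|\gamma(a)-1|^2}4\Big)^N\le\exp\Big(-\frac{N|a|_x^2}{4d}\Big)\le D^{-6}.$$
By Hoeffding's inequality, the conditioning excludes an event of probability at most $2de^{-9d}$. It therefore changes the expectation by at most $4de^{-9d}\le D^{-6}$. Deleting all such entries of the kernel changes the multiplier by at most $2D^{-5}\le D^{-4}$. ■

The next lemma is the main analytic step. It dominates the law of $C_x$ by a weight that varies slowly along the Bohr set, in the spirit of the Plancherel-Pólya inequality (Boas, 1954). We write $\|M\|_\nu^2=\sum_\gamma|M(\gamma)|^2\nu(\gamma)$.

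**Lemma 13** *Let $x$ be regular and $f:G\to[0,1]$. There is a measure $\nu$ on $\hat G$, of total mass $O(1)$, such that every multiplier $M$ that is uniformly within $O(D^{-4})$ of an $\varepsilon$-local one satisfies*
$$\big(E|(Mf)(C_x)|^2\big)^{1/2}\le\|M\|_\nu+O(D^{-3}).$$

**Proof** Let $p(c)=\Pr(C_x=c)$. By Lemma 3,
$$|E\gamma(C_x)|=\exp\big(-\|u_{x,\gamma}-1\|^2/2\big),$$
which is at most $e^{-9d/2}\le D^{-6}$ for $\gamma\notin\Theta_x$. The set $\Theta_x$ is closed under conjugation. Let $p_0$ be the part of the Fourier expansion of $p$ supported on it. Then $|p-p_0|\le D^{-6}$ everywhere, and $\|p_0\|_1\le2$.

Let $B=\{a:|a|_x\le\varepsilon\}$, and let $B_0$ consist of a basis of $B$ and its negatives. Define
$$Q(c)=D^{-6}+\sum_{j\ge0}d^j\sum_{a_1,\dots,a_j\in B_0}|\nabla_{a_1}\cdots\nabla_{a_j}p_0(c)|.$$
The term $j=0$ shows that $Q\ge p$. All the differences have spectrum in $\Theta_x$, so Lemma 5 gives
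$$\sum_cQ(c)\le1+2\sum_{j\ge0}(d\cdot2d\cdot2\varepsilon)^j=5.$$

For $a\in B_0$, apply $|v(c+a)|\le|v(c)|+|\nabla_av(c)|$ to each term of $Q$. This yields $Q(c+a)\le(1+\frac1d)Q(c)$. Every element of $B$ is a sum of at most $d$ elements of $B_0$, and $B=-B$. Hence
$$e^{-1}Q(c)\le Q(c+a)\le eQ(c)\qquad\text{for all }a\in B.\tag{2}$$

Let $E_j=\{c:e^j\le Q(c)<e^{j+1}\}$. Let $f_j$ equal $f$ on $E_{j-1}\cup E_j\cup E_{j+1}$ and zero elsewhere. If $M$ is $\varepsilon$-local, then (2) shows that $Mf=Mf_j$ on $E_j$. By Parseval's identity,
$$E|(Mf)(C_x)|^2\le\sum_je^{j+1}\sum_c|(Mf_j)(c)|^2=\|M\|_\nu^2,$$
where $\nu(\gamma)=|G|\sum_je^{j+1}|\hat f_j(\gamma)|^2$. The mass of $\nu$ is
$$\sum_je^{j+1}\sum_cf_j(c)^2\le3e^2\sum_cQ(c)\le15e^2.$$

Finally, a uniform change of $O(D^{-4})$ in $M$ changes $Mf$ by $O(D^{-7/2})$ and $\|M\|_\nu$ by $O(D^{-4})$. ■

We denote by $\nu_x$ the measure obtained for $f=f_x$. Applying Lemmas 12 and 13 to the translates of $f_x$ also gives, for regular $x$,
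$$E|g_x(C_x+a)|^2=O(1)\qquad\text{for all }a\in G.\tag{3}$$

### 3.4 Accuracy of the Imputation

The following lemma shows that the imputed factor at $x$ agrees, on average over $x$, with any nearby function that belongs to another test point.

**Lemma 14** *Let $x'$ be regular and $u'=u_{x',\gamma'}$. There is a function $\Delta_{x',\gamma'}\ge0$ with $\int\Delta_{x',\gamma'}^2dP=O(d^2r^2/t)$ and the following properties.*

1. *If $\|u_{x',\gamma}-u'\|\le9\rho d$, then $|u_{x',\gamma}(x)-u'(x)|\le\Delta_{x',\gamma'}(x)$ for all $x$.*
2. *If $x$ is regular, $(x,x')$ is good, and $\|u_{x,\gamma}-u'\|\le9\rho d$, then $|h_x(\gamma)-u'(x)|\le\Delta_{x',\gamma'}(x)$.*

**Proof** We find a function for each property, and take the sum of the two.

For the first, let $\Lambda$ be a basis of $\{\chi:\|u_{x',\chi}-1\|\le9\rho d\}$. This set contains $\gamma/\gamma'$. Hence $\sum_{\chi\in\Lambda}|u_{x',\chi}(x)-1|$ is a valid bound, and its mean square is at most $d^2r^2/t$.

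Under the hypotheses of the second property, Lemma 12 gives
$$\|u_{x,\gamma\xi_x}-u'\|_*\le9\rho d+\rho+1\le r\tag{4}$$
for every value of $\xi_x$. In particular, $x\in\mathcal N_{x',\gamma'}$. If this set has probability at most $1/t$, twice its indicator is a valid bound.

Otherwise, since $x'$ is regular, some $v\in\mathcal V$ has $\|v-u'\|_*\le r$. By (4), $\pi_v(u_{x,\gamma\xi_x})\le e^2\pi_v(u')$ for every $v$. Jensen's inequality then gives
$$|h_x(\gamma)-u'(x)|^2\le e^2\sum_v\pi_v(u')\,|v(x)-u'(x)|^2.$$
The right side does not depend on $\gamma$. Since all pairs $(x',Y_j)$ are good, its integral is at most
$$\frac{e^2}t\sum_v\pi_v(u')\big(\|v-u'\|_*+1\big)^2.$$
The terms with $\|v-u'\|_*\le(3d+1)r$ contribute $O(d^2r^2)$ to this sum. There are at most $D^2$ other terms. Each has weight at most $e^{-3d}$ and squared factor $O(D)$, so together they contribute $O(1)$. ■

### 3.5 The Mean Squared Error

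Define
$$\mathcal E=\frac1t\sum_{X\in T}g_X\big(C_X-\phi_X(X)\big)-\int f_x(C_x)\,dP(x).$$
Here and in (5), sums and integrals are restricted to regular points. Expand $|\mathcal E|^2$ and apply the Mecke formula, twice for the sum over pairs of distinct points of $T$. This gives
$$E|\mathcal E|^2=\frac1t\int E|g_x(C_x)|^2dP(x)+\iint I(x,x')\,dP(x)\,dP(x').\tag{5}$$
With $a=\phi_x(x')$ and $a'=\phi_{x'}(x)$, the interaction term is
$$\begin{aligned}I(x,x')=E\Big[&g_x(C_x+a)\overline{g_{x'}(C_{x'}+a')}-g_x(C_x)f_{x'}(C_{x'}+a')\\&-f_x(C_x+a)\overline{g_{x'}(C_{x'})}+f_x(C_x)f_{x'}(C_{x'})\Big].\end{aligned}$$
By (3), $I(x,x')=O(1)$ for all regular $x$ and $x'$.

The four terms factor in the Fourier domain. Abbreviate
$$h=h_x(\gamma),\quad h'=h_{x'}(\gamma'),\quad z=u_{x,\gamma}(x'),\quad z'=u_{x',\gamma'}(x).$$
Then
$$I(x,x')=\sum_{\gamma,\gamma'}\hat f_x(\gamma)\overline{\hat f_{x'}(\gamma')}\;\Gamma(\gamma,\gamma')\,(h\bar z'-1)(\bar h'z-1),\tag{6}$$
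where $\Gamma(\gamma,\gamma')=E\big[\gamma(C_x)\overline{\gamma'(C_{x'})}\big]$. By Lemma 3,
$$|\Gamma(\gamma,\gamma')|=\exp\big(-\|u_{x,\gamma}-u_{x',\gamma'}\|^2/2\big).\tag{7}$$

**Lemma 15** *Let $(x,x')$ be a good pair of regular points, with $|\phi_x(x')|_x\le\frac\varepsilon3$ and $|\phi_{x'}(x)|_{x'}\le\frac\varepsilon3$. Let $J(x,x')=\sum_\gamma\nu_x(\gamma)\Delta_{x,\gamma}(x')^2$. Then*
$$|I(x,x')|=O\big(J(x,x')+J(x',x)+D^{-2}\big).$$

**Proof** We identify $\gamma$ with $u_{x,\gamma}$ and $\gamma'$ with $u_{x',\gamma'}$, and measure distances by $\|\cdot\|$. Partition the characters $\gamma$ into parts $A_i$ by Lemma 6, with $\sigma=3\rho$. The parts have diameter at most $6\rho d$. Let $A_i'$ be the set of $\gamma'$ within distance $3\rho$ of $A_i$.

Let $M_i$ be the $x$-smoothing of the indicator of $A_i$, and let $M_i'$ be the $x'$-smoothing of the indicator of $A_i'$. Both take values in $[0,1]$, and
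$$\sum_iM_i(\gamma)=1,\qquad E_{\rm partition}\sum_iM_i'(\gamma')\le2e^2.\tag{8}$$
Smoothing moves a character by at most $\rho$. Hence the union of the supports of $M_i$ and $M_i'$ has diameter at most $6\rho d+8\rho\le9\rho d$.

If $M_i(\gamma)\ne0$ and $\gamma'$ is within $3\sqrt d$ of $\gamma$, then $M_i'(\gamma')=1$. Thus $\sum_iM_i(\gamma)M_i'(\gamma')$ equals 1 for pairs at distance at most $3\sqrt d$, and it lies in $[0,1]$ for all pairs. By (7), inserting this factor into (6) changes the sum by at most $4D\cdot D^{-6}$. Let $I_i$ be the sum (6) with the factor $M_i(\gamma)M_i'(\gamma')$ inserted. It remains to bound $\sum_i|I_i|$.

Fix $i$ for which both supports are nonempty. Let $\alpha_i$ be the minimum of $\Delta_{x',\gamma'}(x)$ over the support of $M_i'$, and let $\omega$ be the value of $z'$ at a minimizer. Let $\beta_i$ be the minimum of $\Delta_{x,\gamma}(x')$ over the support of $M_i$, and let $\omega'$ be the value of $z$ at a minimizer. By Lemma 14, on the two supports,
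$$|h-\omega|\le\alpha_i,\quad|z'-\omega|\le\alpha_i,\quad|h'-\omega'|\le\beta_i,\quad|z-\omega'|\le\beta_i.$$
Write
$$(h\bar z'-1)(\bar h'z-1)=\big[(h-\omega)\bar z'+(\omega\bar z'-1)\big]\big[(\bar h'-\bar\omega')z+(\bar\omega'z-1)\big].$$
This is a sum of four products $p(\gamma)\overline{q(\gamma')}$, where $(p,q)$ ranges over
$$\begin{aligned}&\big((h-\omega)z,\ z'(h'-\omega')\big),&&\big((h-\omega)(\bar\omega'z-1),\ z'\big),\\&\big(z,\ (\bar\omega z'-1)(h'-\omega')\big),&&\big(\bar\omega'z-1,\ \bar\omega z'-1\big).\end{aligned}$$
In each case $|p|\le4$ and $|q|\le4$ everywhere, and $\sup|p|\cdot\sup|q|\le\alpha_i\beta_i$ on the two supports.

The multiplier $z=\gamma(\phi_x(x'))$ is $\frac\varepsilon3$-local by hypothesis. By Lemma 12, $M_i$ and $h$ are within $D^{-4}$ of $\frac\varepsilon3$-local multipliers. Therefore $M_ip$ is within $O(D^{-4})$ of an $\varepsilon$-local multiplier. The same holds for $M_i'q$, with respect to $x'$.

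The contribution of $(p,q)$ to $I_i$ is
$$E\Big[\big((M_ip)f_x\big)(C_x)\;\overline{\big((M_i'q)f_{x'}\big)(C_{x'})}\Big].$$
By the Cauchy-Schwarz inequality and Lemma 13,
$$\begin{aligned}|I_i|&\le4\alpha_i\beta_i\|M_i\|_{\nu_x}\|M_i'\|_{\nu_{x'}}+O(D^{-3})\\&\le2\beta_i^2\|M_i\|_{\nu_x}^2+2\alpha_i^2\|M_i'\|_{\nu_{x'}}^2+O(D^{-3})\\&\le2\sum_\gamma M_i(\gamma)\nu_x(\gamma)\Delta_{x,\gamma}(x')^2+2\sum_{\gamma'}M_i'(\gamma')\nu_{x'}(\gamma')\Delta_{x',\gamma'}(x)^2+O(D^{-3}).\end{aligned}$$
Now sum over the at most $D$ parts, average over the partition, and use (8). ■

**Theorem 7 Proof** Let $\delta_1$ be the $P$-measure of the points that are not regular. Let $\delta_2$ be the $P\times P$-measure of the pairs that are not good.

By (3), the first term of (5) is $O(1/t)$. By Lemma 12, the pairs of regular points not covered by Lemma 15 have measure $O(\delta_2+d^7/t)$, and $I=O(1)$ on them. For regular $x$, Lemmas 13 and 14 give $\int J(x,x')\,dP(x')=O(d^2r^2/t)$. Therefore
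$$E|\mathcal E|^2=O\Big(\frac{d^2r^2}t+\delta_2+D^{-2}\Big)=O\Big(\frac{d^{15}}m+\delta_2\Big).$$

By Chebyshev's inequality, $K>m-2m_0$ has probability at most $1/m$. The probability that $T$ contains a point that is not regular is at most $t\delta_1$. Outside these two events, Lemma 9 gives $|\hat L-L|\le|\mathcal E|+\delta_1$. On them, the error is at most 1. Given the background, the mean squared error is thus $O(d^{15}/m+m\delta_1+\delta_2)$.

Finally, average over the background. Lemma 11 gives $E\delta_1\le D^{-9}$ and $E\delta_2\le D^{-11}$, and the theorem follows. ■

## 4. Log-Loss and Other Applications

Let the sample consist of $m$ i.i.d. nonempty sentences of at most $\ell$ words. The dependence within a sentence is arbitrary. The context $y$ of a position is the list of the $n-1$ preceding words, padded at the start of the sentence.

For a context $y$, a word $w$, and $0\le j<n$, count the training positions whose context agrees with $y$ in its last $j$ words. Count also those among them that carry the word $w$. We call these $2n$ numbers the *suffix counts* of $(y,w)$. The log-loss of a model $q$ is the expectation of $\ln\frac1{q(w|y)}$ at a uniformly chosen position of a fresh sentence.

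**Corollary 16** *Let $q(w|y)\in[e^{-L_{max}},1]$ be any fixed function of $y$, $w$, and their suffix counts. For every vocabulary and every distribution of sentences, the log-loss of the trained model can be estimated from the training sample with mean squared error*
$$O\left(\frac{L_{max}^2\,(n\ln(m\ell))^{15}}m\right).$$

**Proof** Attach an independent uniform position to each sentence, and let $x$ be the resulting pair. The suffix counts at $x$ are sums over the training sentences, and they lie in $\mathbb Z_{m\ell+1}^{2n}$. Apply Theorem 7 to the loss divided by $L_{max}$. ■

The corollary allows arbitrary cutoffs, and interpolation weights that are arbitrary fixed functions of these counts. The next corollary concerns hitting masses.

**Corollary 17** *Assign to each $x$ a neighborhood $V_x\subseteq\mathcal X$ and a set $A_x\subseteq\{0,\dots,m\}$. The probability of the set of $x$ for which $|\{i:X_i\in V_x\}|\in A_x$ can be estimated with mean squared error $\tilde O(1/m)$.*

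**Proof** Take $G_0=\mathbb Z_{m+1}$. Let $\phi_x^0$ be the indicator of $V_x$, and $F_x$ the indicator of $A_x$. ■

The mass $M_k$ is the case $V_x=\{x\}$ and $A_x=\{k\}$, for which we do not claim a new rate. The theorem also applies outside language modeling.

**Corollary 18** *Consider classification into $s$ classes on any feature space. Let $\mathcal K$ be an integer-valued kernel with $|\mathcal K|\le2^p$. Suppose that the prediction at $y$ is a fixed function of $y$ and of the $s$ sums of $\mathcal K(y,\cdot)$ over the training points of each class. Then the error probability of the trained classifier can be estimated with mean squared error $O\big((s(p+\ln m))^{15}/m\big)$.*

**Proof** Let $x$ be the labeled test point. Each sum is determined by its residue modulo $2^{p+1}m+1$. ■

## 5. Lower Bounds

The rate $1/m$ in Theorem 7 cannot be improved, since the case $b=0$ includes the estimation of a Bernoulli mean. We give two further negative results. The first shows that the usual estimators do not suffice.

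**Theorem 19** *There are an additive rule with $b=O(\ln m)$ and a distribution with the following property. Every fixed linear combination of the losses obtained by training on a subsample and testing on a sample point has mean squared error at least $\frac14$. This includes the training loss, hold-out, and cross-validation with any number of folds.*

**Proof** Let $P$ be uniform on $[0,1]$. The loss at $x$ is 1 if $x$ is not a training point and the number of training points below $\frac12$ is odd. Otherwise it is 0. This is an additive rule over $\mathbb Z_{m+1}\times\mathbb Z_2$, and $L$ is the parity of $m$ fair bits.

Testing on a training point gives 0. Testing on an omitted point gives, almost surely, the parity of a proper subset of the bits, which is independent of $L$. A linear combination $\hat L$ is therefore uncorrelated with $L$, and $E(\hat L-L)^2\ge\mathrm{Var}\,L=\frac14$. ■

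The second result shows that the power of $b$ in Theorem 7 cannot be replaced by $b^{c}$ for any $c<1$. It adapts the finite field constructions of Gastpar et al. (2024).

**Theorem 20** *There are additive rules with $b=O(m\ln m)$ for which every estimator has mean squared error at least $\frac14-o(1)$ under some distribution, as $m\to\infty$.*

**Proof** Let $p$ be a prime between $m^3$ and $2m^3$. Let $\mathcal X=\mathbb F_p\times\mathbb F_p$, identified with $\mathbb F_{p^2}$. Take $\phi^0_x(w)=(w,w^2,\dots,w^m)$. Since $p>m$, Newton's identities show that the summary determines the sample as a multiset.

If the first coordinates of the sample are distinct, let the loss be 0 on the graph of the interpolating polynomial of degree less than $m$, and 1 off it. Otherwise, let the loss be 0.

Let $P$ be uniform on the graph of a random polynomial. Under the first prior, the polynomial is uniform among those of degree less than $m$. Under the second, it is uniform among those of degree at most $m$. The sample has the same law under both priors, and its first coordinates are distinct with probability $1-o(1)$.

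On that event, $L=0$ under the first prior. Under the second, $L=1-m/p$ unless the coefficient of degree $m$ vanishes, which has probability $1/p$. We may assume that $\hat L\in[0,1]$. Since $\hat L^2+(1-\hat L)^2\ge\frac12$, the two average errors sum to at least $\frac12-o(1)$. ■

## Appendix A. Technical Proofs

**Lemma 2 Proof** By Hoeffding (1963, Theorem 1), the tail of $\hat p$ beyond a value $q$ has probability at most $\exp(-n\,KL(q\|p))$, where $KL$ is the binary divergence. It dominates the squared Hellinger distance, so $KL(q\|p)\ge(\sqrt q-\sqrt p)^2$. Add the two tails. ■

**Lemma 4 Proof** Let $\Lambda$ be a maximal subset of $\Theta$ whose subset sums are distinct. Then $2^{|\Lambda|}\le2^d$. Adding any other element of $\Theta$ produces two equal subset sums, exactly one of which contains the new element. This expresses that element in the required form. ■

**Lemma 5 Proof** For the characters in $v$, write $\gamma(a)=e^{i\theta_\gamma}$ with $|\theta_\gamma|\le\theta=\pi\varepsilon/2$. For real $s$, let
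$$V(s)=\sum_\gamma\hat v(\gamma)e^{is\theta_\gamma}\gamma,\qquad A=\sup_s\|V(s)\|_1.$$
Bernstein's inequality states that an exponential sum $g$ with frequencies in $[-\theta,\theta]$ satisfies $\sup|g'|\le\theta\sup|g|$ on the real line. Applying it to each linear functional of $V$ of norm one gives $\|V'(s)\|_1\le\theta A$.

At integer $s$, the function $V(s)$ is a translate of $v$. Hence $A\le\|v\|_1+\theta A/2$, and
$$\|\nabla_av\|_1=\|V(1)-V(0)\|_1\le\frac{\theta}{1-\theta/2}\|v\|_1\le2\varepsilon\|v\|_1.\qquad\blacksquare$$

**Lemma 6 Proof** Draw independent standard exponential variables $Z_c$, $c\in A$. Assign each $a\in A$ to the center $c$ that minimizes $\mathrm{dist}(a,c)-\sigma Z_c$. Comparing with the center $a$ shows that $\mathrm{dist}(a,c)\le\sigma Z_c$.

Fix $p$ and $c$, and condition on the variables of the other centers. Then $c$ is the strict minimizer of the same expression at $p$ exactly when $Z_c>\tau$, for some threshold $\tau$. If the part of $c$ comes within $\sigma$ of $p$, the triangle inequality gives $Z_c\ge\tau-2$. This event has probability at most $e^2\Pr(Z_c>\tau)$. Summing over $c$, the expected number of such parts is at most $e^2$.

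Finally, condition on $\max_cZ_c\le\ln(2D)$, which has probability at least $\frac12$. ■
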